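# ON THE LIMITS OF THE FRITZ JOHN CONDITION WITH CLARKE DERIVATIVES IN MULTIFUNCTION OPTIMIZATION WITH PARAMETERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the Fritz John condition stated by Khanh and Luu, for problems with convexlike, lower semicontinuous and uniformly differentiable data and a smooth, regular equality constraint with values in a Banach space $W$. The condition holds for all such problems if and only if $\dim W<\infty$. It holds for all such problems without parameters if and only if $W$ has no infinite-dimensional separable quotient. If its inequality in the state variable is reversed, it holds in every Banach space, and upper calmness can replace uniform differentiability.

*Key words and phrases.* Multifunction optimization, Fritz John condition, Clarke derivative, uniform $K$-differentiability, upper calmness, separable quotient problem.

## 1. INTRODUCTION

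Corley [3] obtained a Fritz John condition for multifunctions in terms of Clarke derivatives. Khanh and Luu [7] added a parameter and an operator equality constraint, following the extremal principle of Ioffe and Tihomirov [6] and its vector version [8]. Other nonsmooth multiplier rules assume differentiable or Lipschitz data [13], or closed graphs [14]. In [7] none of these is required of the objective or the inequality constraint. Their differentiability is assumed only in the directions where the Clarke derivative is defined.

In this note we determine for which spaces the conclusion of [7] is true, and we give a replacement that is true in all spaces.

Let $X,Y,Z,W$ be real Banach spaces. Let $K\subset Y$ and $M\subset Z$ be convex cones that contain the origins and have nonempty interiors. Both orderings are written $\le$. Let $U$ be a set, let $F:X\times U\rightsquigarrow Y$ and $G:X\times U\rightsquigarrow Z$ be multifunctions, and let $p:X\times U\to W$ be a map. We consider the problem

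$$\min F(x,u),\qquad G(x,u)\cap(-M)\ne\emptyset,\qquad p(x,u)=0. \tag{$\tilde P$}$$

Throughout, $(x_0,u_0;f_0)$ is a *local weak minimum*. This means that $(x_0,u_0)$ is feasible, $f_0\in F(x_0,u_0)$, and $F(x,u)$ misses $f_0-\operatorname{int}K$ for every feasible $(x,u)$ with $x$ near $x_0$. We fix $g_0\in G(x_0,u_0)\cap(-M)$.

We write $DF$ for the *Clarke derivative* of $F(\cdot,u_0)$ at $(x_0,f_0)$. Thus $y\in DFv$ if, whenever $(x_n,f_n)\to(x_0,f_0)$ with $f_n\in F(x_n,u_0)$ and $t_n\to0^+$, there are $(v_n,y_n)\to(v,y)$ with $f_n+t_ny_n\in F(x_n+t_nv_n,u_0)$. We define $DG$ at $(x_0,g_0)$ in the same way and put

$$T:=\{(v,y,z):y\in DFv,\ z\in DGv\},\qquad D:=\operatorname{dom}DF\cap\operatorname{dom}DG.$$

The set $T$ is a closed convex cone. The notation $y_n\le y+o(1)$ means that $y_n\le y+r_n$ for large $n$, where $\|r_n\|\to0$.

The following are our standing assumptions.

**(A1)** Each $p(\cdot,u)$ is continuously differentiable near $x_0$, and $A:=p_x(x_0,u_0)$ is onto.

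**(A2)** If $u\in U$, $f\in F(x_0,u)$ and $x_n\to x_0$, then for large $n$ there are $f_n\in F(x_n,u)$ with $f_n\le f+o(1)$. Moreover, $\operatorname{dist}(f_0,F(x,u_0))\to0$ as $x\to x_0$. The same holds for $G$ and $g_0$.

**(A3)** Let $x$ be near $x_0$, $u_1\in U$ and $u_2=u_0$. For all $f_i\in F(x,u_i)$, $g_i\in G(x,u_i)$ and $t\in[0,1]$, there are $u\in U$, $f\in F(x,u)$ and $g\in G(x,u)$ with
$$f\le tf_1+(1-t)f_2,\quad g\le tg_1+(1-t)g_2,\quad p(x,u)=tp(x,u_1)+(1-t)p(x,u_2).$$
For $x=x_0$ this holds for every $u_2\in U$.

These are assumptions (i), (iii) and (iv) of [7], with small changes described in Section 3. Our counterexamples to [7] satisfy both versions.

**Definition 1** ([7]). $F(\cdot,u_0)$ is *uniformly $K$-differentiable* if the following holds for every $v\in\operatorname{dom}DF$. Given a neighborhood $O$ of zero in $Y$, we have
$$t^{-1}\big(F(x_0+tv',u_0)-f_0\big)-DFv\subset O-K$$
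for all $v'$ near $v$ and all small $t>0$. The data are *uniformly differentiable* if this holds for $F$ and, with $M$ and $g_0$, for $G$.

**Definition 2.** The data are *upper calm* if there are $y_0\in\operatorname{int}K$, $z_0\in\operatorname{int}M$ and $\delta>0$ such that, whenever $\|x-x_0\|<s<\delta$,
$$F(x,u_0)\subset f_0+sy_0-K,\qquad G(x,u_0)\subset g_0+sz_0-M.$$

Upper calmness follows from Definition 1 in the single direction $v=0$. Indeed, $0\in DF0$, and one may take $O=y-\operatorname{int}K$ with $y\in\operatorname{int}K$.

**Definition 3.** A *multiplier* is a nonzero triple $(\lambda,\mu,\nu)\in K^*\times M^*\times W^*$, where $K^*$ and $M^*$ are the dual cones, such that $\langle\mu,g_0\rangle=0$ and

$$\langle\lambda,f-f_0\rangle+\langle\mu,g\rangle+\langle\nu,p(x_0,u)\rangle\ge0 \tag{1}$$

for all $u\in U$, $f\in F(x_0,u)$ and $g\in G(x_0,u)$. Put
$$\mathcal L(v,y,z):=\langle\lambda,y\rangle+\langle\mu,z\rangle+\langle\nu,Av\rangle .$$
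The multiplier is *direct* if $\mathcal L\ge0$ on $T$, and *reversed* if $\mathcal L\le0$ on $T$.

Theorem 1 of [7] asserts that uniformly differentiable data admit a direct multiplier. This fails already for a real function and a linear constraint in Hilbert space. Under (A1)–(A3) we prove the following.

- Upper calm data always admit a reversed multiplier (Theorem 1).
- Uniformly differentiable data admit a direct multiplier if $D$ is a subspace or $A(D-D)$ has finite codimension (Theorem 2).
- Without parameters, the assertion of [7] holds for $W$ exactly when $W$ has no infinite-dimensional separable quotient (Theorem 3).
- With parameters, it holds for a given surjection $A$ exactly when $\dim W<\infty$ (Theorem 4).

Several tools are borrowed. Lemma 1 follows the scheme of Lusternik's theorem and separation used in [6, 7]. Formula (3) is the argument behind the classical fact that a Clarke tangent vector plus a contingent vector is contingent [2]. Convex sets with empty interior are a familiar source of counterexamples in infinite dimensions, and in the symmetric case their link with separable quotients goes back to Saxon and Wilansky [12].

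## 2. MAIN RESULTS

We begin with the positive results. Call $(v,y,z)$ an *upper variation* if, whenever $t_n\to0^+$ and $v_n\to v$, there are $f_n\in F(x_0+t_nv_n,u_0)$ and $g_n\in G(x_0+t_nv_n,u_0)$, for large $n$, with

$$(f_n-f_0)/t_n\le y+o(1),\qquad (g_n-g_0)/t_n\le z+o(1). \tag{2}$$

The set
$$Q:=\bigcup_{u\in U}\big(F(x_0,u)-f_0+K\big)\times\big(G(x_0,u)+M\big)\times\{p(x_0,u)\}$$
contains zero, and it is convex by (A3).

**Lemma 1.** *Assume* (A1)–(A3). *Let $\Gamma$ be a convex cone of upper variations with $0\in\Gamma$. If*
$$C:=\{(y,z,Av):(v,y,z)\in\Gamma\}+Q+(\operatorname{int}K\times\operatorname{int}M\times\{0\})$$
*has an interior point, then there is a multiplier with $\mathcal L\ge0$ on $\Gamma$.*

*Proof.* Suppose that $0\in C$. Then there are $(v,y,z)\in\Gamma$, $u\in U$, $f\in F(x_0,u)$ and $g\in G(x_0,u)$ with
$$y+f-f_0\in-\operatorname{int}K,\qquad z+g\in-\operatorname{int}M,\qquad Av+p(x_0,u)=0.$$
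The map $\mathcal P(x,t):=(1-t)p(x,u_0)+tp(x,u)$ is $C^1$ near its zero $(x_0,0)$. Its derivative there is onto and vanishes at $(v,1)$. Lusternik's theorem gives $t_n\to0^+$ and $v_n\to v$ such that $\mathcal P(x_n,t_n)=0$, where $x_n:=x_0+t_nv_n$.

Take $f_n,g_n$ as in (2). By (A2), take $f_n'\in F(x_n,u)$ and $g_n'\in G(x_n,u)$ with $f_n'\le f+o(1)$ and $g_n'\le g+o(1)$. By (A3) there are $u_n\in U$, $\hat f_n\in F(x_n,u_n)$ and $\hat g_n\in G(x_n,u_n)$ with $p(x_n,u_n)=0$ and
$$\hat f_n\le(1-t_n)f_n+t_nf_n'\le f_0+t_n\big(y+f-f_0+o(1)\big),$$
$$\hat g_n\le(1-t_n)g_n+t_ng_n'\le(1-t_n)g_0+t_n\big(z+g+o(1)\big).$$
For large $n$ the point $(x_n,u_n)$ is feasible and $\hat f_n\in f_0-\operatorname{int}K$. This contradicts minimality.

Hence $0\notin C$, and some nonzero $(\lambda,\mu,\nu)$ is nonnegative on the convex set $C$. Each of the three summands of $C$ has zero in its closure, so the functional is nonnegative on each of them. This gives $\mathcal L\ge0$ on $\Gamma$, inequality (1), $\lambda\in K^*$ and $\mu\in M^*$. Finally, (1) at $(u_0,f_0,g_0)$ gives $\langle\mu,g_0\rangle\ge0$, so $\langle\mu,g_0\rangle=0$. ∎

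Upper variations are obtained as follows. Let $t_n\to0^+$ and $v_n\to v$. By (A2), choose $f_n\in F(x_0+t_nv_n,u_0)$ with $f_n\to f_0$. If $y'\in DFv'$, the definition of $DF$ gives $v_n'\to v'$ and $\tilde f_n$ such that

$$\tilde f_n\in F\big(x_0+t_n(v_n+v_n'),u_0\big),\qquad \frac{f_n-f_0}{t_n}=\frac{\tilde f_n-f_0}{t_n}-y'+o(1). \tag{3}$$

The same applies to $G$. The minus sign before $y'$ is the source of the reversal.

**Theorem 1** (Reversed Fritz John condition). *Assume* (A1)–(A3), *and let the data be upper calm. Then there is a reversed multiplier with*

$$\|A^*\nu\|\le\langle\lambda,y_0\rangle+\langle\mu,z_0\rangle. \tag{4}$$

*In particular, $(\lambda,\mu)\neq0$. If, in addition, there are $(v,y,z)\in T$, $u\in U$ and $g\in G(x_0,u)$ with $g-z\in-\operatorname{int}M$ and $p(x_0,u)=Av$, then $\lambda\ne0$.*

*Proof.* Consider the convex cones
$$\Gamma_0:=\{(v,y,z):\|v\|y_0\le y,\ \|v\|z_0\le z\},\qquad\Gamma:=\Gamma_0-T.$$
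Let $(v,y,z)\in\Gamma$, and choose $(v',y',z')\in T$ with $(v+v',y+y',z+z')\in\Gamma_0$. In (3), upper calmness gives
$$(\tilde f_n-f_0)/t_n\le(\|v_n+v_n'\|+1/n)\,y_0\le y+y'+o(1).$$
The same estimate holds for $G$, so $(v,y,z)$ is an upper variation.

The point $(0,y_0,z_0)$ is interior to $\Gamma_0$, and $A$ is open. Hence Lemma 1 applies. Its multiplier is reversed because $-T\subset\Gamma$. The inequality $\mathcal L(v,\|v\|y_0,\|v\|z_0)\ge0$ for all $v$ gives (4). Since $A^*$ is injective, $(\lambda,\mu)\neq0$.

Under the additional assumption, suppose that $\lambda=0$. Subtracting $\mathcal L(v,y,z)\le0$ from (1) gives $\langle\mu,g-z\rangle\ge0$. Then $\mu=0$, a contradiction. ∎

**Theorem 2.** *Assume* (A1)–(A3), *and let the data be uniformly differentiable. Suppose that $D$ is a linear subspace, or that $A(D-D)$ has finite codimension in $W$. Then there is a multiplier with $\mathcal L=0$ on $T$.*

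*Proof.* First let $D$ be a subspace, and take the multiplier of Theorem 1. Given $(v,y,z)\in T$, choose $(-v,y',z')\in T$. Then $y+y'\in DF0$. Definition 1 in the direction $0$, applied to $f_0\in F(x_0,u_0)$, shows that $y+y'\in\operatorname{cl}K$. Likewise $z+z'\in\operatorname{cl}M$. So the nonpositive numbers $\mathcal L(v,y,z)$ and $\mathcal L(-v,y',z')$ have a nonnegative sum, and both vanish.

For the second case put $E:=T-T$. If $(v,y,z)\in E$, there is $(v',y',z')\in T$ with $(v+v',y+y',z+z')\in T$. In (3), Definition 1 gives $(\tilde f_n-f_0)/t_n\le y+y'+o(1)$, and similarly for $G$. Thus the linear space $E$ consists of upper variations.

Give $E$ the norm
$$|\xi|:=\inf\{\|\xi_1\|+\|\xi_2\|:\xi=\xi_1-\xi_2,\ \xi_1,\xi_2\in T\}\ge\|\xi\|.$$
Since $T$ is a closed convex cone, absolutely convergent series converge in $E$. So $E$ is a Banach space, and $L:=A(D-D)$ is the range of the bounded operator

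$$\Lambda:E\to W,\qquad\Lambda(v,y,z):=Av. \tag{5}$$

An operator range of finite codimension is closed. If $L$ and $p(x_0,U)$ do not span $W$, some $\nu\neq0$ therefore annihilates both, and $(0,0,\nu)$ is the required multiplier.

Otherwise choose $q_1,\dots,q_r\in Q$ whose last components span $W$ modulo $L$. The bounded operator
$$\big((v,y,z),\alpha,k,m\big)\mapsto(y+k,z+m,Av)+\sum_i\alpha_iq_i$$
maps $E\times\mathbb R^r\times Y\times Z$ onto $Y\times Z\times W$, so it is open. It maps the nonempty open set
$$E\times\Big\{\alpha:\alpha_i>0,\ \sum_i\alpha_i<1\Big\}\times\operatorname{int}K\times\operatorname{int}M$$
into the set $C$ formed with $\Gamma=E$. Lemma 1 gives a multiplier with $\mathcal L\ge0$, hence $\mathcal L=0$, on $E$. ∎

We turn to the counterexamples. In all of them $x_0=0$, $Y=Z=\mathbb R$, $K=M=\mathbb R_+$ and $G\equiv\{-1\}$. Thus the inequality constraint is void, and every multiplier has $\mu=0$.

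Fix $\theta\in(0,1)$. Let $\mathcal H_\theta(X)$ be the class of functions $f:X\to\mathbb R$ that satisfy $|f(x)|\le\mathrm{const}\,\|x\|$, are $\theta$-Hölder on bounded sets, and are uniformly $\mathbb R_+$-differentiable at $0$. We write $Df$ for the Clarke derivative at $(0,0)$. If $h\in\mathcal H_\theta(X)$, $c>0$ and $\ell\in X^*$, then $ch+\ell\in\mathcal H_\theta(X)$ and $D(ch+\ell)=cDh+\ell$.

The next lemma produces functions that increase in a direction $v$ on a given convex set, although their Clarke derivative in that direction is zero.

**Lemma 2.** *Let $b$ be a continuous seminorm on $X$, and let $a\ge b$ be continuous and sublinear. Assume that $b(d)=0<a(d)$ for some $d$. Let $S\ni0$ be a closed convex set with empty interior such that*
$$\operatorname{cone}S+\{x:a(x)=a(-x)=0\}$$
*is dense in $X$. Put*
$$\psi:=a^{1-\theta}b^\theta,\qquad\rho:=\operatorname{dist}(\cdot,S),\qquad h:=\max\{\psi-\rho^\theta,0\}.$$
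*Then $h\in\mathcal H_\theta(X)$ and $h=\psi$ on $S$. Moreover, $0\in Dh\,v$ whenever $a(-v)=0$ and $\pm v\in\operatorname{cone}S$.*

*Proof.* Clearly $0\le h\le\psi\le a$, and $h=\psi$ on $S$. Put $\varepsilon:=(1-\theta)/\theta$ and $\Psi:=a^\varepsilon b$. On the triangle $0\le s_2\le s_1\le r$, the partial derivatives of $s_1^\varepsilon s_2$ are $O(r^\varepsilon)$. Hence

$$\Psi\text{ has Lipschitz constant }O(r^\varepsilon)\text{ on the ball }\|x\|\le r. \tag{6}$$

We have $h=H(\Psi,\rho)$, where $H(s,r):=\max\{s^\theta-r^\theta,0\}$. So $h$ is $\theta$-Hölder on bounded sets. The function $H$ is nondecreasing in $s$ and nonincreasing in $r$. By concavity of $s^\theta$,

$$H(s+\Delta,r+\Delta)\le H(s,r)\qquad(\Delta\ge0). \tag{7}$$

*Step 1: uniform differentiability.* Let $y\in Dh\,v$ and $x\in\operatorname{cone}S$. Apply the definition of $Dh$ with $t_n=1/n$ and $x_n=t_nx$. Since $x_n\in S$ for large $n$, there are $(v_n,y_n)\to(v,y)$ with
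$$0\le\psi(x)+y_n=h\big(t_n(x+v_n)\big)/t_n\le\psi(x+v_n)$$
for large $n$. Therefore

$$0\le\psi(x)+y\le\psi(x+v). \tag{8}$$

The function $\psi$ is continuous, and it is invariant under translation by any $x'$ with $a(\pm x')=0$. So (8) holds for all $x\in X$.

Taking $x=0$ and $x=-v$ gives $y=0$. Taking $x=sd-v$ gives $\psi(sd-v)=0$. For large $s$ we have $a(sd-v)>0$, so $b(v)=b(sd-v)=0$ and $\psi(v)=0$. Consequently
$$0\le h(tv')/t\le\psi(v')\to0\quad\text{as }v'\to v,$$
uniformly in $t>0$. This proves that $h\in\mathcal H_\theta(X)$.

*Step 2: the distance can be increased at every point.* We claim that

$$\forall x\in X,\ \forall r>0,\ \exists\tilde x:\quad\|\tilde x-x\|\le r,\qquad\rho(\tilde x)\ge\rho(x)+r/4. \tag{9}$$

Since $S$ has empty interior, there is $x_1\notin S$ with $\|x_1-x\|\le r/4$. The convex function $\rho$ has a subgradient of norm one at $x_1$. A step of length $3r/4$ from $x_1$, in a nearly norming direction, increases $\rho$ by at least $r/2$. As $\rho(x_1)\ge\rho(x)-r/4$, (9) follows.

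*Step 3: the tangent directions.* Let $a(-v)=0$ and $\pm v\in RS$, where $R>0$. Then $b(v)=0$, and $\psi(x+tv)\ge\psi(x)$ for all $x$ and all $t\ge0$.

Let $x=x_n\to0$ and $t=t_n\to0^+$. We take $n$ large and omit it from the notation. Put
$$x':=(1-Rt)x+tv=x+tv+o(t).$$
Convexity gives $\rho(x')\le\rho(x)$. Also $\psi(x')\ge(1-Rt)\psi(x)$. Hence

$$h(x')\ge h(x)-Rt\,\psi(x). \tag{10}$$

Convexity with $-v$ in place of $v$ gives
$$\rho(x')\ge\rho\big((1-Rt)x'-tv\big)=\rho\big(x-Rt(x+x')\big)\ge\rho(x)-o(t).$$
By this and (6), there are positive numbers $\eta=\eta_n\to0$ such that $\rho(x')\ge\rho(x)-\eta t$, and $\Psi\le\Psi(x)+\eta t$ on the closed ball of radius $t$ about $x'$.

By (9), choose $x''$ with $\|x''-x'\|\le8\eta t\le t$ and $\rho(x'')\ge\rho(x)+\eta t$. Then (7) gives $h(x'')\le h(x)$. By (10) and continuity, the segment $[x',x'']$ contains a point $\hat x$ with
$$h(x)-Rt\,\psi(x)\le h(\hat x)\le h(x).$$
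Thus $(\hat x-x)/t\to v$ and $(h(\hat x)-h(x))/t\to0$. This proves that $0\in Dh\,v$. ∎

We need two more facts. Put $\beta:=2^{-\theta}$, so that $\beta<1<2\beta$. For numbers $0\le b\le a$ and $c_1\ge0$,

$$\inf_{k=0,1,\dots}\big\{c_1(2\beta)^kb+\beta^ka\big\}\le(c_1+2)\,a^{1-\theta}b^\theta. \tag{11}$$

If $b=0$, let $k\to\infty$. If $b>0$, choose $k$ with $2^k\le a/b<2^{k+1}$.

Next, every infinite-dimensional separable Banach space has a biorthogonal system whose vectors and functionals are bounded and whose vectors span a dense subspace [10]. If a quotient $W/N$ is separable and infinite-dimensional, lifting such a system gives bounded sequences $(w_k)_{k\ge0}$ in $W$ and $(w_k^*)_{k\ge0}$ in $W^*$ with

$$\langle w_j^*,w_k\rangle=\delta_{jk},\qquad w_k^*|_N=0,\qquad N+\operatorname{span}\{w_k\}\text{ dense in }W. \tag{12}$$

**Theorem 3.** *For a Banach space $W$ and $\theta\in(0,1)$, the following are equivalent.*

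(a) *$W$ has no infinite-dimensional separable quotient.*

(b) *A direct multiplier exists for every problem $(\tilde P)$ with this $W$ that satisfies* (A1)–(A3), *has uniformly differentiable data, and has a separable set $p(x_0,U)$.*

(c) *If $A$ is a bounded operator from a Banach space $X$ onto $W$, and $f\in\mathcal H_\theta(X)$ is nonnegative on $\ker A$, then the problem*
$$\min f(x),\qquad Ax=0$$
*has a direct multiplier at $0$.*

*Proof.* (a)⇒(b). By Theorem 2 we may assume that $\dim W=\infty$. Let $(p_n)$ be dense in $p(x_0,U)$. With $\Lambda$ as in (5), define $\Lambda_1:E\times\ell_1\to W$ by
$$\Lambda_1(\xi,\alpha):=\Lambda\xi+\sum_n\frac{2^{-n}\alpha_n}{1+\|p_n\|}\,p_n.$$
If the range of $\Lambda_1$ is not dense, some $\nu\ne0$ annihilates it. Then $(0,0,\nu)$ is a direct multiplier.

Suppose that the range is dense. By the theorem of Saxon and Wilansky ([12]; see also [4, Theorem 6]), (a) implies that every dense subspace of $W$ is barrelled. By the open mapping theorem, $\Lambda_1$ is then open onto its range. So the range is complete and equals $W$. The operator $(\xi,\alpha)\mapsto\Lambda\xi$ is thus a compact perturbation of a surjection. Its range $A(D-D)$ therefore has finite codimension, and Theorem 2 applies.

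(b)⇒(c). Take $U$ to be a single point.

(c)⇒(a). Suppose that (a) fails, and take the system (12). Let $X:=\ell_2\times N\times W$, with points $x=(\xi,w,\zeta)$, and let $e_0,e_1,\dots$ be the unit vectors of $\ell_2$. Define a bounded surjection by
$$Ax:=\zeta-w-\sum_{k\ge0}2^{-k}(\xi_k-\beta\xi_{k+1})\,w_k.$$
Write $\xi^+$ for the positive part of $\xi$, and put
$$b(x):=\|\zeta\|,\qquad a(x):=\|\xi^+\|+\|\zeta\|,\qquad d:=(e_0,0,0),$$
$$S:=\{x:|\langle w_k^*,Ax\rangle|\le2^{-k}\text{ for all }k\}.$$
The set $S$ is closed and convex. It has empty interior, because $x+(0,0,3\cdot2^{-k}w_k)\notin S$ for $x\in S$. The cone generated by $S$ contains $A^{-1}(N+\operatorname{span}\{w_k\})$, which is dense because $A$ is open. Let $h$ be given by Lemma 2. Then

$$0\in Dh\,(e_k,0,0)\quad(k\ge0),\qquad 0\in Dh\,(0,w,0)\quad(w\in N). \tag{13}$$

If $Ax=0$, then $\xi_j-\beta\xi_{j+1}=2^j\langle w_j^*,\zeta\rangle$ for all $j$. Hence, for every $k\ge0$,
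$$\xi_0=\sum_{j<k}(2\beta)^j\langle w_j^*,\zeta\rangle+\beta^k\xi_k\le c_1(2\beta)^kb(x)+\beta^ka(x),$$
where $c_1:=\sup_j\|w_j^*\|/(2\beta-1)$. Since $\ker A\subset S$, (11) shows that
$$f(x):=(c_1+2)h(x)-\xi_0$$
is nonnegative on $\ker A$. Also $f\in\mathcal H_\theta(X)$.

Suppose that $(\lambda,0,\nu)$ is a direct multiplier, and put $s_k:=-2^{-k}\langle\nu,w_k\rangle$. Testing the directions in (13) gives
$$\nu|_N=0,\qquad s_0\ge\lambda\ge0,\qquad s_{k+1}\ge\beta s_k .$$
So the sequence $\beta^{-k}s_k$ is nonnegative and nondecreasing. It tends to zero, because it is $O((2\beta)^{-k})$. Hence $\lambda=0$ and all $s_k$ vanish. By (12), $\nu=0$, a contradiction. ∎

With a parameter, no assumption on quotients is needed. The reason is that a one-sided version of (12) exists in every space.

**Lemma 3.** *Every infinite-dimensional Banach space $V$ has bounded sequences $(w_k)_{k\ge0}$ in $V$ and $(w_k^*)_{k\ge0}$ in $V^*$ such that $w_k^*\to0$ in the weak\* topology,*

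$$\langle w_j^*,w_k\rangle\ge0,\qquad\langle w_k^*,w_k\rangle\ge1\qquad\text{for all }j,k, \tag{14}$$

*and the convex cone $P:=\{w:\langle w_k^*,w\rangle\le0\text{ for all large }k\}$ is dense in $V$.*

*Proof.* If $V$ has an infinite-dimensional separable quotient, use (12). This covers the case where every weak\* null sequence in $V^*$ is weakly null. Indeed, such a space is reflexive or contains $\ell_1$ [5, Corollary 3.1.11], and in both cases it has an infinite-dimensional separable quotient [4, Lemma 13 and Theorem 14].

Otherwise, take a weak\* null sequence $(w_k^*)$ that is not weakly null. After passing to a subsequence and scaling, some $\Phi\in V^{**}$ of norm one satisfies $\Phi(w_k^*)\ge2$ for all $k$. The map $J\alpha:=\sum_k\alpha_kw_k^*$ on $\ell_1$ is the adjoint of an operator from $V$ to $c_0$, and

$$\|J\alpha\|\ge2\|\alpha\|_1\qquad(\alpha\ge0). \tag{15}$$

Put $C_m:=\{J\alpha:\alpha\ge0,\ \alpha_k=0\text{ for }k<m\}$. By (15) and the weak\* continuity of $J$, this convex cone meets each closed ball in a weak\* compact set. By the Krein–Šmulian theorem it is weak\* closed.

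Let $\nu\in V^*$ be nonpositive on $P$. The bipolar theorem gives $\nu\in C_m$ for every $m$. By (15), for each $w\in V$,
$$|\langle\nu,w\rangle|\le\tfrac12\|\nu\|\sup_{k\ge m}|\langle w_k^*,w\rangle|\to0\qquad(m\to\infty).$$
So $\nu=0$, and $P$ is dense.

Finally, by (15) the weak\* closed convex set $w_k^*+C_0$ misses the closed unit ball of $V^*$. Separation gives a unit vector $w_k\in V$ with $\langle w_k^*+w^*,w_k\rangle\ge1$ for all $w^*\in C_0$. This implies (14). ∎

**Theorem 4.** *Let $A$ be a bounded operator from $X$ onto $W$. Consider the problems $(\tilde P)$ with $p_x(x_0,u_0)=A$ that satisfy* (A1)–(A3) *and have uniformly differentiable data. All of them have a direct multiplier if and only if $\dim W<\infty$.*

*If $\dim W=\infty$, then for each $\theta\in(0,1)$ there is a counterexample of the form*

$$\min f(x)+\varphi(u),\qquad Ax-u=0,\qquad u\in U, \tag{16}$$

*with a global minimum at $(0,0)$. Here $f\in\mathcal H_\theta(X)$, the set $U\subset W$ is closed and convex, and $\varphi:U\to\mathbb R$ is convex and lower semicontinuous.*

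*Proof.* If $\dim W<\infty$, apply Theorem 2. Otherwise identify $W$ with $\mathbb R\times V$, write $Ax=(\tau(x),\pi(x))$, and apply Lemma 3 to $V$. Put
$$B:=\{w\in V:(2\beta)^k\langle w_k^*,w\rangle\le1\text{ for all }k\},\qquad U:=\mathbb R\times B,$$
$$\varphi(t,w):=\sup_{k\ge0}\big\{(2\beta)^k\langle w_k^*,w\rangle-\beta^kt\big\}.$$
The function $\varphi$ is sublinear and lower semicontinuous, and it is finite on $\operatorname{cone}U$.

The set $B$ is closed and convex, and $\operatorname{cone}B\supset P$. If $w\in B$ and $r>0$, then $\liminf_k\langle w_k^*,w+rw_k\rangle\ge r$, so $w+rw_k\notin B$ for large $k$. Thus $B$ has empty interior. Since $A$ is open, $S:=A^{-1}U$ has empty interior and generates a dense cone.

Put $b(x):=\|\pi(x)\|$ and $a(x):=\tau(x)^++b(x)$, and choose $d$ with $Ad=(1,0)$. Let $h$ be given by Lemma 2. Since $a(-d)=0$ and $\pm d\in S$, we have $0\in Dh\,d$.

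Let $c_1:=\sup_k\|w_k^*\|$ and $f:=(c_1+2)h$. For $x\in S$, (11) gives
$$-\varphi(Ax)\le\inf_k\big\{c_1(2\beta)^kb(x)+\beta^ka(x)\big\}\le f(x).$$
Hence $(0,0)$ is a global minimum of (16). Assumptions (A1) and (A2) are clear, and (A3) follows from the convexity of $U$ and $\varphi$.

Suppose that $(\lambda,0,\nu)$ is a direct multiplier, with $\nu=(\nu_1,\nu_2)\in\mathbb R\times V^*$. The direction $d$ gives $\nu_1\ge0$. By (1) and homogeneity,

$$\nu_1t+\langle\nu_2,w\rangle\le\lambda\varphi(t,w)\qquad(t\in\mathbb R,\ w\in\operatorname{cone}B). \tag{17}$$

For $w\in P$ we have $\varphi(t,w)\le0$ when $t$ is large. So $\nu_2\le0$ on the dense cone $P$, and $\nu_2=0$. Since $\varphi(1,0)=0$, also $\nu_1=0$.

Finally, put $\bar w:=-\sum_k(2\beta)^{-k}w_k$. By (14), $(2\beta)^k\langle w_k^*,\bar w\rangle\le-1$ for every $k$. Thus $\bar w\in B$ and $\varphi(0,\bar w)\le-1$. Now (17) gives $\lambda=0$, a contradiction. ∎

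## 3. REMARKS

We first compare our assumptions with those of [7]. For $u\ne u_0$, (A2) is weaker than the strong lower semicontinuity required there. We have made three additions. The first two, smoothness of $p(\cdot,u)$ for $u\neq u_0$ and the first part of (A2) for $u=u_0$, are used without mention in the proof in [7]. The third is the distance condition in (A2), which follows from assumptions (ii) and (iii) of [7] when $K$ and $M$ are normal cones.

The counterexamples in Theorems 3 and 4 are single-valued and continuous in $x$, so they satisfy the hypotheses of [7, Theorem 1] as printed. They also apply to the problem with the constraint $G(x,u)\subset-M$.

The step of [7] that fails is the proof that the set to be separated has an interior point. It selects elements of $DFv$ and $DGv$ for all $v$ in a ball, which presupposes $\operatorname{int}D\ne\emptyset$. In that case $D-D=X$, and Theorem 2 confirms the conclusion.

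The range $\theta<1$ in the counterexamples is optimal. Suppose that $F(\cdot,u_0)$ and $G(\cdot,u_0)$ are single-valued and Lipschitz near $x_0$. Then $y\in DFv$ means that
$$t^{-1}\big(F(x+tv,u_0)-F(x,u_0)\big)\to y\qquad(x\to x_0,\ t\to0^+).$$
Replacing $x$ by $x-tv$ shows that $T=-T$, as is well known (cf. [11]). So the multiplier of Theorem 1 is also direct.

The first example shows that upper calmness in Theorem 1 cannot be relaxed to a Hölder bound of any order below one.

**Example 1.** Minimize $f(x)=|x|^\theta$ on $X=\mathbb R$, with $W=\{0\}$ and no parameter. Let $x_n\to0$ and $t_n\to0^+$. Choose $x_n'$ with $x_nx_n'\ge0$ and $|x_n'|=(|x_n|^\theta+t_n)^{1/\theta}$. Then $f(x_n')=f(x_n)+t_n$, and $x_n'-x_n=o(t_n)$ because $1/\theta>1$. Thus $1\in Df\,0$. A reversed multiplier would have $\lambda=0$, so none exists.

In finite dimensions a direct multiplier exists by Theorem 2. However, the Kuhn–Tucker conclusion of [7, Theorem 2] fails even there.

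**Example 2.** Let $X=W=\mathbb R^3$. Apply Lemma 2 with $S=\{x_3=0\}$, $b(x)=|x_2|$, $a(x)=x_1^++|x_2|$ and $d=(1,0,0)$. The problem
$$\min\ h(x)-u_1^{1-\theta}u_2^\theta,\qquad x-(u_1,u_2,0)=0,\qquad u\in\mathbb R_+^2$$
is convex in $u$ and has a global minimum at $(0,0)$. The constraint qualification of [7, Theorem 2] holds, since $A$ is the identity and $G\equiv\{-1\}$.

As $0\in Dh\,d$, a direct multiplier has $\nu_1\ge0$. Inequality (1) with $u_2=1$ reads
$$\lambda u_1^{1-\theta}+\nu_1u_1+\nu_2\le0\qquad(u_1\ge0).$$
Hence every direct multiplier has $\lambda=0$. In contrast, Theorem 1 gives a reversed multiplier with $\lambda>0$.

Finally, by Theorem 3, the assertion that the direct condition without parameters fails for every infinite-dimensional $W$ is equivalent to a positive answer to the separable quotient problem. According to the recent preprint [9] (see also [1]), that problem is independent of ZFC, relative to the consistency of a measurable cardinal. Granting this result, the assertion is independent as well. None of our proofs uses [1] or [9].
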